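# Optimal rates of clustering consistency for location mixture models with a fixed infinite species sampling prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite mixture models are often used to count clusters. A prior on the precision can make Dirichlet process mixtures consistent for this task, but it does not repair Pitman–Yor mixtures with a fixed discount. We determine how quickly any model of this kind can succeed. We consider species sampling priors with infinitely many atoms that do not depend on the sample size $n$. The data come from a $t$-component location mixture with known kernel, and the base density is bounded, and bounded below near the true atoms.

Let $\varepsilon_n$ be nonincreasing and eventually at least $n^{-1/10}$. Suppose that the kernel is Lipschitz and positive on a compact interval and zero elsewhere, and that the components are separated. Then some prior makes the posterior probability of a wrong number of clusters $O_P(\varepsilon_n)$ at every such mixture if and only if $\sum\varepsilon_n/n=\infty$. For Gaussian kernels with a sub-Gaussian base measure, the criterion is $\sum\varepsilon_n/(n\log n)=\infty$.

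The lower bounds hold at every true parameter when $t=1$ and, under a support condition, outside a meagre set when $t\ge2$. The exception is needed: we construct a prior with a polynomial rate for every $t\ge2$ and almost every vector of true weights.

## 1. Introduction

A mixture model groups observations according to the component that generated them. A Bayesian analysis therefore produces a posterior distribution for the number $K_n$ of groups among $n$ observations. When the data come from a mixture of $t$ components, one would like this posterior to concentrate on $t$, and to do so quickly.

Priors on finite mixtures can achieve this at a polynomial rate (Chambaz and Rousseau, 2008). Priors with infinitely many atoms behave differently. Miller and Harrison (2013, 2014) proved inconsistency for Dirichlet process (DP) and Pitman–Yor process (PY) mixtures with fixed parameters. Yang et al. (2019) gave lower bounds on ratios of posterior probabilities in these models, and Alamichel et al. (2022) studied Gibbs-type priors. For smooth kernels and a fixed, large enough precision, Ascolani (2026) showed that the DP posterior has order $\log n$ clusters.

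Two changes to the prior are known to help. One is to tune it to the sample size (Ohn and Lin, 2023; Zeng et al., 2023), at the cost of projectivity. The other is to randomize the DP precision $\alpha$. Ascolani et al. (2023) proved that this gives consistency for compactly supported kernels and separated components, through a bound of order $1/\log n$ on the posterior odds of overestimation.

Lawless et al. (2023) asked whether the second, projective, remedy extends to PY mixtures. For $t=1$ they showed that it does not: a fixed discount $\sigma>0$ keeps the odds of a second cluster from vanishing. This leaves open how much of the obstruction is due to the discount and how much to projectivity itself.

We show that a weaker obstruction is present for every fixed species sampling prior with infinitely many atoms, and we find its size. For a bounded location kernel, no such prior has error $O_P((\log n)^{-1-\delta})$, with $\delta>0$, at every finite mixture. For a Gaussian kernel with known covariance and a sub-Gaussian base measure, even $O_P((\log\log n)^{-1-\delta})$ is impossible. We give matching constructions for separated, compactly supported kernels of the type considered by Ascolani et al. (2023), and for Gaussian kernels. We also show that $t=1$ is special: it is the only case in which the obstruction holds for all these priors at all true parameters. To our knowledge, earlier lower bounds concern particular families of priors or restrict the partition probabilities, and do not limit the rate of a consistent prior.

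## 2. Preliminaries

Let $g$ be a known density on $\mathbb R^d$. For a mixing measure $G$, let $P_G$ have density $f_G(x)=\int g(x-\theta)\,G(\mathrm d\theta)$. The data are generated by

$$X_i\overset{\text{iid}}{\sim}P_{G_\xi},\qquad G_\xi=\sum_{j=1}^tp_j\delta_{\theta_j^\star},\qquad \xi=(p,\theta^\star). \tag{1}$$

We write $P_\xi$ and $f_\xi$ for this law and its density, and $P_\xi^n$ and $f_\xi^n$ for their $n$-fold products.

The fitted model is

$$X_i\mid\theta_i\overset{\text{ind}}{\sim}g(\cdot-\theta_i),\qquad \theta_i\mid G\overset{\text{iid}}{\sim}G,\qquad G=\sum_{i\ge1}w_i\delta_{\vartheta_i}. \tag{2}$$

The atoms $\vartheta_i$ are iid from a base measure $Q_0$ with density $q_0$, independently of the weights. We call the prior a *fixed infinite species sampling prior* if the weights are almost surely all positive, sum to one, and have a law that does not depend on $n$. That law is otherwise arbitrary. The class contains the $\mathrm{PY}(\alpha,\sigma,Q_0)$ process with any hyperprior on $\{0\le\sigma<1,\ \alpha>-\sigma\}$.

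Let $\Pi$ be the joint law of all variables in (2), and $f_\Pi$ the marginal density of $X_{1:n}$. Let $K_n$ be the number of distinct values among $\theta_{1:n}$. We study the posterior error

$$e_n=\Pi(K_n\ne t\mid X_{1:n}).$$

The symbols $O_P$ and $o_P$ refer to (1). A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, a meagre subset of an open Euclidean set has dense complement.

## 3. Theoretical results

The assumptions are listed in Appendix A. Throughout, $g$ and $q_0$ are bounded, and $q_0$ is bounded below near the true atoms (Assumption 1). We single out two cases.

- In the *compact case* (Assumption 2), $g$ is Lipschitz and positive on a compact interval and zero elsewhere, and the true components have disjoint supports.
- In the *Gaussian case* (Assumption 3), $g$ is Gaussian and $Q_0$ is sub-Gaussian.

We denote by $\Xi_t$ the open set of parameters $\xi$ allowed by the assumptions in force. Assumption 4 is a support condition on the prior weights, which every PY process satisfies under any hyperprior.

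**Theorem 1** *Consider a fixed infinite species sampling prior and a nonincreasing sequence $\varepsilon_n>0$. Suppose either that $\sum\varepsilon_n/n<\infty$, or that the Gaussian case holds and $\sum_{n\ge2}\varepsilon_n/(n\log n)<\infty$. Let*

$$\mathcal S=\{\xi\in\Xi_t:\ e_n=O_P(\varepsilon_n)\text{ under }P_\xi\}.$$

*(i) If $t=1$, then $\mathcal S$ is empty.*

*(ii) If $t\ge2$ and Assumption 4 holds, then $\mathcal S$ is meagre.*

The proof studies the mass $W$ outside the $t$ largest atoms. A posterior that is confident that $K_n=t$ must be almost equally confident that $W\le1/n$. The data cannot reliably separate $W=1/n$ from $W=2/n$, so this confidence has to come from the prior. Each halving of $u$ can then remove only a fraction of about $\varepsilon_{1/u}$ from $\Pi(W\le u)$. If these fractions are summable, then $\Pi(W=0)>0$, which is excluded. In the Gaussian case the data cannot separate $1/n$ from $n^{-\gamma}$ for some $\gamma<1$, and this costs a second logarithm.

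For the converse, let $\Pi(J=j)=2^{-j}$ for $j\ge1$. Given $J$, let $(U_1,\dots,U_J)$ be uniform on the simplex. Let $V\in[0,1/2]$ be independent of these, and set

$$G=(1-V)\sum_{j=1}^JU_j\delta_{\vartheta_j}+V\sum_{i\ge1}2^{-i}\delta_{\vartheta_i'}, \tag{3}$$

with all atoms iid from $Q_0$. Attaching a small infinite tail to a finite mixture is the idea behind the quasi-Bernoulli process of Zeng et al. (2023). Here the size of the tail is random and does not depend on $n$.

**Theorem 2** *Let $\varepsilon_n>0$ be nonincreasing. Suppose either that the compact case holds and $\sum\varepsilon_n/n=\infty$, or that the Gaussian case holds and $\sum_{n\ge2}\varepsilon_n/(n\log n)=\infty$. For a suitable law of $V$, (3) is a fixed infinite species sampling prior that satisfies Assumption 4 and has*

$$e_n=O_P(\varepsilon_n+n^{-1/10})\qquad\text{for every }t\ge1\text{ and every }\xi\in\Xi_t.$$

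The two theorems give the following characterization.

**Corollary 3** *Let $\varepsilon_n$ be nonincreasing and eventually at least $n^{-1/10}$. Some fixed infinite species sampling prior has $e_n=O_P(\varepsilon_n)$ for all $t$ and all $\xi\in\Xi_t$ if and only if*

$$\sum_n\frac{\varepsilon_n}{n}=\infty\ \text{ in the compact case},\qquad \sum_{n\ge2}\frac{\varepsilon_n}{n\log n}=\infty\ \text{ in the Gaussian case}.$$

*Among priors satisfying Assumption 4, the same criterion applies to each single $t$ with $\Xi_t\neq\emptyset$.*

For example, in the compact case the rate $1/(\log n\,\log\log n)$ is attainable, and $1/(\log n\,(\log\log n)^2)$ is not.

The meagre set in Theorem 1(ii) can have full Lebesgue measure.

**Theorem 4** *In the compact and Gaussian cases, there is a fixed infinite species sampling prior satisfying Assumption 4 with the following property. For every $t\ge2$, Lebesgue-almost every $p$, and every $\theta^\star$ with $(p,\theta^\star)\in\Xi_t$,*

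$$e_n=O_P\big(n^{-1/8}(\log n)^4\big).$$

This prior ties the size of the tail to the binary expansion of a leading weight. The data can then reject a tail size by estimating that weight, long before an observation from the tail would be expected. When $t=1$ there is no weight to estimate.

Finally, hyperpriors within the PY family cannot reach the fastest rates of Corollary 3.

**Proposition 5** *In the compact case, let $t\ge2$ and consider a PY mixture with any fixed hyperprior on $\{0\le\sigma<1,\ \alpha>-\sigma\}$. There is no $\xi\in\Xi_t$ at which $e_n=o_P(1/\log n)$.*

## 4. Discussion

Our results limit what can be gained by changing the prior on the weights while keeping the model infinite and projective. Both properties matter. The bound (13) below gives $e_n=O_P(n^{-1/8})$ for the finite prior obtained from (3) with $V=0$, and also for the infinite, non-projective prior with $V=n^{-2}$.

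The theorem of Lawless et al. (2023) is an extreme case of the same mechanism. By (5) below, consistency at $t=1$ requires $\Pi(K_n=1)=n^{-o(1)}$. A fixed discount with $\alpha>0$ gives $\Pi(K_n=1)\le\prod_{i<n}(1-\sigma/i)\le n^{-\sigma}$. Those authors also raised the question of a prior on $\sigma$. Proposition 5 shows that, in the compact case with $t\ge2$, no such prior improves on the order $1/\log n$.

Our lower bounds exclude rates along the full sequence of sample sizes. They do not exclude smaller errors along a subsequence. We have not treated unknown kernel covariances, hyperpriors on $Q_0$, or the sharp criterion for Gaussian kernels with heavy-tailed $Q_0$.

## References

L. Alamichel, D. Bystrova, J. Arbel, and G. Kon Kam King. Bayesian mixture models (in)consistency for the number of clusters. arXiv:2210.14201, 2022.

F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.

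F. Ascolani, A. Lijoi, G. Rebaudo, and G. Zanella. Clustering consistency with Dirichlet process mixtures. *Biometrika*, 110:551–558, 2023.

A. Chambaz and J. Rousseau. Bounds for Bayesian order identification with application to mixtures. *Annals of Statistics*, 36:938–962, 2008.

T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1:862–871, 1973.

D. A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, 36:454–456, 1965.

E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Transactions of the American Mathematical Society*, 366:1047–1072, 2014.

C. Lawless, L. Alamichel, J. Arbel, and G. Kon Kam King. Clustering inconsistency for Pitman–Yor mixture models with a prior on the precision but fixed discount parameter. *5th Symposium on Advances in Approximate Bayesian Inference*, 2023.

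J. W. Miller and M. T. Harrison. A simple example of Dirichlet process mixture inconsistency for the number of components. *Advances in Neural Information Processing Systems*, 199–206, 2013.

J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370, 2014.

I. Ohn and L. Lin. Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli*, 29:1195–1218, 2023.

J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73:689–710, 2011.

C.-Y. Yang, E. Xia, N. Ho, and M. I. Jordan. Posterior distribution for the number of clusters in Dirichlet process mixture models. arXiv:1905.09959, 2019.

C. Zeng, J. W. Miller, and L. L. Duan. Consistent model-based clustering using the quasi-Bernoulli stick-breaking process. *Journal of Machine Learning Research*, 24(153), 2023.

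## Appendix A. Assumptions

**Assumption 1 (in force throughout):** The densities $g$ and $q_0$ are bounded. The set $\Theta$ of points having a neighbourhood on which $q_0$ is bounded away from zero is nonempty. The true weights are positive, and the true atoms are distinct points of $\Theta$.

**Assumption 2 (compact case):** We have $d=1$. The function $g$ is Lipschitz and strictly positive on $[a,b]$, and zero elsewhere. The true atoms satisfy $|\theta_j^\star-\theta_l^\star|>b-a$ for $j\ne l$.

**Assumption 3 (Gaussian case):** The density $g$ is centred Gaussian with known nonsingular covariance, and $\int e^{c|\theta|^2}Q_0(\mathrm d\theta)<\infty$ for some $c>0$. After a linear change of variables, we take the covariance to be the identity.

**Assumption 4 (support):** For every $t$ and every probability vector $p_1\ge\dots\ge p_t>0$, the vector of the $t$ largest prior weights falls in each neighbourhood of $p$ with positive probability.

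PY processes satisfy Assumption 4 because their first $t$ stick-breaking weights have a positive density on $\{w_j>0,\ \sum_{j\le t}w_j<1\}$.

## Appendix B. Proof of results

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. Where $f_\Pi=0$, we set $e_n=1$ and all other posterior expectations to zero.

Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. This is convex in each argument, and bounded by both the $L^1$ distance and the $\chi^2$ divergence. The total variation distance (TV) between the $n$-fold products is at most $\sqrt{nH^2}$. For probability densities $\nu$ and $f$, comparing their integrals over $\{\nu<f/2\}$ gives

$$\int_{\{\nu<f/2\}}f\le2\,\mathrm{TV}(\nu,f). \tag{4}$$

### B.1. Lower bounds

Rank the weights in decreasing order, which leaves the atoms iid and independent of the weights. Define

$$W=1-\sum_{i\le t}w_i>0,\qquad G^\circ=\frac1{1-W}\sum_{i\le t}w_i\delta_{\vartheta_i},\qquad \tilde e_n=\Pi(W>1/n\mid X_{1:n}).$$

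Let $M_n$ be the total weight of the atoms that do not appear in $\theta_{1:n}$. The first lemma uses the singleton-splitting move of Miller and Harrison (2014).

**Lemma 6** *For each $\xi\in\Xi_t$ there is $C$ such that, with $P_\xi$-probability tending to one,*

$$n\,\mathbb E[M_n1\{K_n=t\}\mid X_{1:n}]\le Ce_n\qquad\text{and}\qquad\tilde e_n\le Ce_n.$$

**Proof.** Put $g_+=\sup g$ and $m(x_B)=\int\prod_{i\in B}g(x_i-\theta)\,Q_0(\mathrm d\theta)$. For a partition $A$ of $\{1,\dots,n\}$, put $\ell(A)=\prod_jm(x_{A_j})$. Let $\mathrm p$ be the exchangeable partition probability function.

If $A$ has block sizes $a_1,\dots,a_t$, then $\mathbb E[M_n1\{\text{the partition is }A\}]=\mathrm p(a_1,\dots,a_t,1)$. Given the partition, the data are independent of $M_n$. Hence

$$f_\Pi(x)\,\mathbb E[M_n1\{K_n=t\}\mid x]=\sum_{A:\,|A|=t}\mathrm p(a_1,\dots,a_t,1)\,\ell(A).$$

For $i\in A_j$ with $a_j\ge2$, let $A^i$ be obtained by making $i$ a singleton. By projectivity, its prior probability satisfies

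$$\mathrm p(a_1,\dots,a_j-1,\dots,a_t,1)\ge\mathrm p(a_1,\dots,a_t,1).$$

Since $m(x_{A_j})\le g_+m(x_{A_j\setminus i})$, we also have $\ell(A^i)\ge\ell(A)\,m(x_i)/g_+$. At most $t$ indices are singletons of $A$, and $m(x_i)\le g_+$. A partition with $t+1$ blocks equals $A^i$ for at most $t(t+1)$ pairs $(A,i)$. Summing gives

$$\Big(\sum_{i=1}^n\frac{m(x_i)}{g_+}-t\Big)\,\mathbb E[M_n1\{K_n=t\}\mid x]\le t(t+1)\,\Pi(K_n=t+1\mid x).$$

The function $\theta\mapsto\int g(x-\theta)g(x-\theta_1^\star)\,\mathrm dx$ is continuous and positive at $\theta_1^\star\in\Theta$. So $m(X_1)$ has positive mean under $P_\xi$, and the law of large numbers gives the first claim.

On $\{K_n=t\}$ we have $W\le M_n$. Markov's inequality then gives the second claim. ■

**Lemma 7** *In the Gaussian case there is $\gamma\in(0,1)$ such that, for each compact $\mathcal K\subset\Xi_t$,*

$$\mathbb E\big[\mathrm{TV}(P_G^n,P_{G^\circ}^n)\mid w,\vartheta_{1:t}\big]\to0$$

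*uniformly on the event that $W\le n^{-\gamma}$ and $G^\circ\in\{G_\xi:\xi\in\mathcal K\}$.*

**Proof.** Choose $\lambda\in(0,1]$ with $\int e^{2\lambda|\theta|^2}Q_0(\mathrm d\theta)<\infty$. Put $f=f_{G^\circ}$ and $g_\theta=g(\cdot-\theta)$. Since $f\ge g_{\vartheta_1}/t$,

$$\chi^2(g_\theta\,\|\,f)\le t\,e^{|\theta-\vartheta_1|^2}\le Ce^{2|\theta|^2}.$$

Therefore

$$H^2\big((1-W)f+Wg_\theta,\,f\big)\le\min\{2W,\ CW^2e^{2|\theta|^2}\}\le CW^{1+\lambda}e^{2\lambda|\theta|^2}.$$

The density $f_G$ is a convex combination of the densities $(1-W)f+Wg_{\vartheta_i}$, $i>t$. So the conditional mean of $H^2(f_G,f)$ is at most $CW^{1+\lambda}$. Any $\gamma\in(1/(1+\lambda),1)$ works. ■

**Proof of Theorem 1(i).** In both parts of the theorem, monotonicity and summability imply $\varepsilon_n\to0$. Suppose that $\xi\in\mathcal S$.

Put $z_n=\Pi(K_n=1)=\mathbb E\sum_iw_i^n$, which is positive and tends to zero. We have $\mathbb E[M_n\mid K_n=1,X_{1:n}]=1-z_{n+1}/z_n$. By Lemma 6, with probability tending to one,

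$$n\,(1-z_{n+1}/z_n)(1-e_n)\le Ce_n. \tag{5}$$

Since $z_n$ is deterministic, it follows that $1-z_{n+1}/z_n\le C\varepsilon_n/n$. If $\sum\varepsilon_n/n<\infty$, this contradicts $z_n\to0$.

Now consider the Gaussian case, and put $F(u)=\Pi(W\le u)$. The last bound and Markov's inequality give $\Pi(W>1/n\mid K_n=1)\le1/2$. Hence $0<z_n\le2F(1/n)$.

Let $\mathcal H=\{1/n<W\le n^{-\gamma},\ |\vartheta_1-\theta_1^\star|\le1/(8\sqrt n)\}$. Then

$$\Pi(\mathcal H)\ge cn^{-d/2}\{F(n^{-\gamma})-F(1/n)\}.$$

If $\Pi(\mathcal H)>0$, let $\nu$ be the density of the data given $\mathcal H$. Lemma 7 and Pinsker's inequality give $\mathrm{TV}(\nu,f_\xi^n)\le1/16+o(1)$. By (4), $\nu\ge f_\xi^n/2$ with probability at least $3/4$. Also,

$$\frac{m(X_{1:n})}{f_\xi^n(X_{1:n})}\le Cn^{-d/2}e^{n|\bar X_n-\theta_1^\star|^2/2}=O_P(n^{-d/2}),$$

and, by Lemma 6,

$$\frac{\Pi(\mathcal H)\,\nu(X_{1:n})}{z_n\,m(X_{1:n})}\le\frac{\tilde e_n}{1-e_n}=O_P(\varepsilon_n).$$

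Combining these bounds on an event of positive probability yields the deterministic inequality

$$F(n^{-\gamma})\le(1+C\varepsilon_n)F(1/n).$$

This also holds when $\Pi(\mathcal H)=0$.

Take $n_0$ large and $n_k=\lfloor n_{k-1}^{1/\gamma}\rfloor$. Then $F(1/n_{k-1})\le(1+C\varepsilon_{n_k})F(1/n_k)$. The sums of $1/(n\log n)$ over $n_{k-1}<n\le n_k$ are bounded below, so monotonicity gives $\sum_k\varepsilon_{n_k}<\infty$. Thus $F(1/n_k)$ stays bounded away from zero, contradicting $W>0$. ■

**Proof of Theorem 1(ii).** The difficulty is that $W$ may depend on the leading weights. We first make the rate locally uniform by a category argument, a tool used in Bayesian asymptotics since Freedman (1965). We then follow the prior mass through slowly growing balls. Suppose that $\mathcal S$ is not meagre.

*Step 1: a ball with a uniform rate.* For integers $M\ge1$, let

$$\mathcal C_M=\{\xi\in\Xi_t:\ P_\xi^n(\tilde e_n\le M\varepsilon_n)\ge3/4\text{ for all }n\}.$$

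These sets are closed in $\Xi_t$, because $\xi\mapsto P_\xi^n$ is continuous in total variation. They cover $\mathcal S$ by Lemma 6. Hence some $\mathcal C_M$ contains a compact neighbourhood $\mathcal K$ of a point $\xi_0$.

Let $\|P-P'\|$ be the $L^2$ distance between characteristic functions under the standard Gaussian measure. There is $r_*>0$ such that every $G'$ with $t$ atoms and $\|P_{G'}-P_{\xi_0}\|\le3r_*$ equals $G_\xi$ for some $\xi\in\mathcal K$.

To see this, take a sequence of $t$-atom measures along which the distance tends to zero. The characteristic function of $g$ does not vanish near the origin, so their characteristic functions converge in $L^2$ near the origin to that of $G_{\xi_0}$. The sequence is therefore tight. Any limit has at most $t$ atoms, and equals $G_{\xi_0}$ by analyticity. Since $G_{\xi_0}$ has exactly $t$ atoms, the weights and atoms converge after relabelling.

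*Step 2: two inequalities for the prior.* Put

$$D=\|P_{G^\circ}-P_{\xi_0}\|,\qquad S(u,r)=\Pi(W\le u,\ D\le r).$$

The empirical measure $\hat P_n$ of an iid sample from any $P$ satisfies $\mathbb E\|\hat P_n-P\|^2\le1/n$. Changing one observation changes $\|\hat P_n-P\|$ by at most $2/n$. For $\rho\ge6/\sqrt n$, the inequalities of Chebyshev and McDiarmid give

$$P^n(\|\hat P_n-P\|>\rho/3)\le\min\{1/4,\ e^{-n\rho^2/72}\}. \tag{6}$$

For such $\rho$ and for $r\le3r_*$, consider the data event

$$E=\{\tilde e_n\le M\varepsilon_n\}\cap\{\|\hat P_n-P_{\xi_0}\|\le r+\rho/3\}.$$

If $D\le r$, then $P_{G^\circ}^n(E)\ge1/2$ by Step 1 and (6). If $W\le1/n$ and $D>r+\rho$, then $\|P_G-P_{G^\circ}\|\le2/n\le\rho/3$, so $P_G^n(E)\le e^{-n\rho^2/72}$. Consequently,

$$\Pi(E,\ W\le1/n)\le B:=S(1/n,r+\rho)+e^{-n\rho^2/72}.$$

By the definition of $\tilde e_n$, we have $\Pi(E,W>1/n)\le M\varepsilon_n\Pi(E)$. Once $M\varepsilon_n\le1/2$, this gives

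$$\Pi(E)\le2B,\qquad\Pi(E,\ W>1/n)\le2M\varepsilon_nB. \tag{7}$$

Since $P_G^n\ge(1-W)^nP_{G^\circ}^n$, the first bound implies

$$(1-u)^nS(u,r)\le4B\qquad\text{for all }u\in(0,1). \tag{8}$$

Put $v_n=2/n$ under the first hypothesis of the theorem, and $v_n=n^{-\gamma}$ under the second. If $D\le r$ and $W\le v_n$, then $\Pi(E\mid w,\vartheta_{1:t})\ge1/20$. This follows from $(1-2/n)^n/2\ge1/20$ under the first hypothesis, and from Lemma 7 under the second. The second bound in (7) now gives $S(v_n,r)-S(1/n,r)\le40M\varepsilon_nB$. Hence

$$S(v_n,r)\le(1+40M\varepsilon_n)\big\{S(1/n,r+\rho)+e^{-n\rho^2/72}\big\}. \tag{9}$$

How large $n$ must be does not depend on $r$ or $\rho$.

*Step 3: iteration.* Assumptions 1 and 4 give $S(u,r_*)>0$ for every $u>0$. Apply (8) with $r=\rho=r_*$ and arbitrarily small fixed $u$. This shows that

$$S(1/n,2r_*)\ge e^{-o(n)}. \tag{10}$$

Take $n_0$ large, and let $n_k$ be the largest integer with $v_{n_k}\ge1/n_{k-1}$. Then $n_k\ge2^kn_0$. By monotonicity, $\sum_{k\ge1}\varepsilon_{n_k}$ is at most a constant times the tail beyond $n_0$ of the convergent series in the hypothesis. We may therefore assume that

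$$\prod_{k\ge1}(1+40M\varepsilon_{n_k})\le2.$$

Put $s_0=S(1/n_0,2r_*)>0$. For $k\ge1$, define $\rho_k$ by $e^{-n_k\rho_k^2/72}=2^{-k-2}s_0$. Then $\rho_k\ge6/\sqrt{n_k}$, and by (10), for large $n_0$,

$$\sum_{k\ge1}\rho_k\le\sum_{k\ge1}\left(\frac{72\{\log(1/s_0)+(k+2)\log2\}}{2^kn_0}\right)^{1/2}\le r_*.$$

Let $s_k=S(1/n_k,\ 2r_*+\rho_1+\dots+\rho_k)$. Inequality (9) gives

$$s_{k-1}\le(1+40M\varepsilon_{n_k})(s_k+2^{-k-2}s_0).$$

Iterating, $s_0\le2(s_k+s_0/4)$, so $s_k\ge s_0/4$ for all $k$. But $s_k\le\Pi(W\le1/n_k)\to0$, a contradiction. ■

**Proof of Proposition 5.** Order the true components from left to right, and let $\kappa>0$ be the smallest gap between their supports. With probability tending to one, each component $j$ supplies at least $cn$ observations, including points $y_j$ and $y_j'$ within $\kappa/2$ of its left and right endpoints.

On this event, the true partition is the only $t$-block partition that can have positive likelihood. Indeed, each block must have diameter at most $b-a$. So the $y_j$ lie in distinct blocks, and the block of $y_j$ contains no point of a later component. All points of component $t$ thus lie in the block of $y_t$. This block contains $y_t'$, so it contains no point of an earlier component. Induct downwards.

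Let $\pi$ be the hyperprior, and define

$$\zeta_n(\alpha,\sigma)=\prod_{i=1}^{t-1}(\alpha+i\sigma)\prod_{i=1}^{n-1}\frac{(1-\sigma/i)^t}{1+\alpha/i},\qquad Z_n=\int\zeta_n\,\mathrm d\pi.$$

For block sizes $a_j\ge cn$, the products $\prod_{i<a_j}(1-\sigma/i)$ and $\prod_{i<n}(1-\sigma/i)$ are within constant factors, uniformly in $\sigma$. By the PY partition formula, the law of $(\alpha,\sigma)$ given the true partition is therefore within constant factors of $\zeta_n\,\mathrm d\pi/Z_n$.

Given that partition and $(\alpha,\sigma)$, the mean of $M_n$ is

$$\frac{\alpha+t\sigma}{\alpha+n}\ge1-\frac{\zeta_{n+1}}{\zeta_n}.$$

If $e_n=o_P(1/\log n)$, Lemma 6 gives $1-Z_{n+1}/Z_n\le o(1/(n\log n))$. Hence $Z_n\ge c(\log n)^{-1/2}$.

We now bound $Z_n$ from above. Put $\lambda=\alpha+t\sigma>0$.

- If $-\sigma<\alpha\le0$, the $i$th factor of the second product is at most $(1-\sigma/i)^{t-1}\le e^{-\lambda/(ti)}$.
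- If $0<\alpha\le1$, it is at most $e^{-(t\sigma+\alpha/2)/i}\le e^{-\lambda/(ti)}$.
- If $\alpha>1$, then $\zeta_n\le(t-1)!\prod_{i=t}^{n-1}(1+1/i)^{-1}=t!/n$.

In the first two cases, $\zeta_n\le\lambda^{t-1}n^{-\lambda/t}\le C(\log n)^{-(t-1)}$. Thus $Z_n\le C/\log n$, a contradiction. ■

### B.2. Constructions

Fix $\xi\in\Xi_t$. Put $\beta=1$ in the compact case and $\beta=2$ in the Gaussian case, and let

$$b_n=n^{-(t-1)/2-td/\beta}.$$

We compare upper and lower bounds on the marginal likelihood, in the manner of Rousseau and Mengersen (2011) and Ascolani (2026). For $\eta\in(0,1]$, define the event

$$\mathcal N_n(\eta)=\big\{J=t,\ \ |U_j-p_j|\le\eta n^{-1/2}\ (j<t),\ \ |\vartheta_j-\theta_j^\star|\le\eta n^{-1/\beta}\ (j\le t)\big\}.$$

Under (3), its probability is at least $c_\eta b_n$.

**Lemma 8** *Let the prior be (3), possibly conditioned on an event concerning the weights. For any events $\mathcal H_n\subset\mathcal N_n(\eta)\cap\{V\le1/n\}$,*

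$$P_\xi^n\big(f_\Pi\ge\Pi(\mathcal H_n)f_\xi^n/8\big)\ge1-C\sqrt\eta,$$

*where $C$ does not depend on $\eta$.*

**Proof.** On $\mathcal H_n$, put $\xi'=(U_{1:t},\vartheta_{1:t})$. Then $f_G^n\ge(1-1/n)^nf_{\xi'}^n\ge f_{\xi'}^n/4$.

We have $H^2(g(\cdot-h),g)\le C|h|^\beta$. In the compact case this holds because $g$ has bounded variation. Comparing the joint laws of the component label and the observation gives $H^2(f_{\xi'},f_\xi)\le C\eta/n$. Thus $f_\Pi\ge\Pi(\mathcal H_n)\nu/4$ for a density $\nu$ with $\mathrm{TV}(\nu,f_\xi^n)\le C\sqrt\eta$. Apply (4). ■

Let $B_j$ be disjoint balls, of a common radius at most one, centred at the $\theta_j^\star$. Put

$$\Delta(\theta)=\min\{1,\min_j|\theta-\theta_j^\star|\},\qquad\tau=\int\Delta^\beta\,\mathrm dG.$$

Let $Y$ be the vector with entries $G(B_j)-p_j$. In the Gaussian case, append the entries of $\int_{B_j}(\theta-\theta_j^\star)\,G(\mathrm d\theta)$ for $j\le t$. Local moments of this kind were used by Gassiat and van Handel (2014). Let $\mathcal G_n=\{\tau+|Y|\le n^{-1/3}\}$, and let $\Pi_v$ be the joint law under (3) with $V=v$.

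**Lemma 9** *For each $\eta>0$ there are data events $E_n$ with $P_\xi^n(E_n)\ge1-\eta$ such that, uniformly in $G$ and in $v\in[0,1/2]$:*

*(a) $P_G^n(E_n)\le Ce^{-cn^{1/3}}$ outside $\mathcal G_n$;*

*(b) $\Pi_v(E_n)\le Cb_n/n$ if $v>n^{-1/4}$;*

*(c) $\Pi_v(E_n\cap\{J\ne t\text{ or }K_n<t\})\le Cb_nn^{-1/8}$;*

*(d) $\Pi_v(E_n,\ J=t,\ K_n>t)\le Cb_n\psi(nv)$ if $v\le n^{-1/4}$.*

*Here $\psi(y)=\min(y,1/y)$ in the compact case and $\psi(y)=\min(y,1)$ in the Gaussian case.*

**Proof.** We first construct $E_n$ so that

$$P_G^n(E_n)\le C\exp\{-cn(\tau^\beta+|Y|^2)\}. \tag{11}$$

*Compact case.* Let $I_j=\theta_j^\star+[a,b]$ and $I=\bigcup_jI_j$. Let $E_n$ require that all observations lie in $I$ and that $|\hat P_n(I_j)-p_j|\le A/\sqrt n$ for all $j$. For a large constant $A$, Chebyshev's inequality gives $P_\xi^n(E_n)\ge1-\eta$.

The intervals $I_j$ have gaps between them, and $g$ is bounded above and below on $[a,b]$. Hence

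$$P_{\delta_\theta}(I^c)\ge c\Delta(\theta),\qquad|P_{\delta_\theta}(I_j)-1_{B_j}(\theta)|\le C\Delta(\theta).$$

The first bound gives $P_G^n(E_n)\le e^{-cn\tau}$. Hoeffding's inequality gives $P_G^n(E_n)\le C\exp\{-cn\max_j(P_G(I_j)-p_j)^2\}$. By the second bound and $\tau\le1$, we have $|Y|^2\le C\max_j(P_G(I_j)-p_j)^2+C\tau$. Together these imply (11).

*Gaussian case.* Suppose that $h(\theta)=\int e^{i\omega\cdot\theta}\mu(\mathrm d\omega)$ is real, where $\mu$ is a compactly supported finite complex measure. Then $h(\theta)$ is the mean under $\mathcal N(\theta,I_d)$ of the bounded function

$$\Phi_h(x)=\operatorname{Re}\int e^{i\omega\cdot x+|\omega|^2/2}\mu(\mathrm d\omega).$$

These functions $h$ form an algebra. Let $\chi$ be the characteristic function of the uniform law on $[-1,1]^d$. The algebra contains

$$h_0(\theta)=\prod_j\{1-\chi(\theta-\theta_j^\star)\},\qquad h_j(\theta)=\prod_{l\ne j}\sin^2\frac{\pi\,(\theta-\theta_l^\star)\cdot(\theta_j^\star-\theta_l^\star)}{2|\theta_j^\star-\theta_l^\star|^2},$$

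and $h_{jk}(\theta)=h_j(\theta)\sin((\theta-\theta_j^\star)_k)$, for $j\le t$ and $k\le d$.

We have $c\Delta^2\le h_0\le C\Delta^2$. Taylor expansion at the true atoms, together with boundedness, gives

$$h_j=1_{B_j}+O(\Delta^2),\qquad h_{jk}=(\theta-\theta_j^\star)_k1_{B_j}+O(\Delta^2).$$

So $\tau+|Y|\le C\max_h|\int h\,\mathrm d(G-G_\xi)|$, where the maximum is over this finite family. Let $E_n$ require each empirical mean of $\Phi_h$ to lie within $A/\sqrt n$ of its mean under $P_\xi$. Chebyshev's inequality bounds $P_\xi^n(E_n^c)$, and Hoeffding's inequality gives (11).

*Parts (a) and (b).* Part (a) follows from (11) and $\tau\le1$. From now on we may restrict attention to $\mathcal G_n$.

If $v>n^{-1/4}$, then $\mathcal G_n$ forces $\Delta(\vartheta_i')^\beta\le2^in^{-1/12}$ for every $i$. These events are independent, and the $i$th has probability at most $C_in^{-1/24}$. Using a large fixed number of them proves (b).

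*Parts (c) and (d).* By (b), we may assume $v\le n^{-1/4}$. On $\mathcal G_n$, the finite part of (3) gives each $B_j$ mass at least $p_j/2$. So $J\ge t$, and $K_n<t$ has exponentially small conditional probability. Moreover, each $B_j$ contains an atom $\vartheta_{i_j}$ with $U_{i_j}\ge p_j/(2J)$. By exchangeability, we may take $i_j=j$ at the cost of a factor $J^t$.

Condition on $J$, on $(U_i,\vartheta_i)_{i>t}$, and on all $\vartheta_i'$. Let $\tau'$ be the contribution of these atoms to $\tau$. We integrate (11) over the remaining variables.

- For fixed weights, integration over $\vartheta_j\in B_j$, $j\le t$, contributes at most $C(Jn^{-1/\beta})^{td}$. In the compact case, this uses $\tau=\tau'+(1-v)\sum_{j\le t}U_j|\vartheta_j-\theta_j^\star|$. In the Gaussian case, it uses the fact that the appended entries of $Y$ are affine in $\vartheta_j$, with slope $(1-v)U_j\ge c/J$.
- The vector $U_{1:t}$ is conditionally uniform on a simplex whose total mass is at least $1/(2J)$, since otherwise the event is empty. Each $G(B_j)$ is affine in $U_j$ with slope $1-v$. Integration over the weights therefore contributes at most $C(J/\sqrt n)^{t-1}$.

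Hence

$$\Pi_v(E_n\cap\mathcal G_n\mid J)\le CJ^Cb_n\,\mathbb E_v\big[e^{-cn(\tau')^\beta}\mid J\big]. \tag{12}$$

If $J>t$, then both $U_{t+1}$ and $\Delta(\vartheta_{t+1})$ exceed $n^{-1/8}$, except on an event of probability at most $CJn^{-1/8}$. When they do, $n(\tau')^\beta\ge n^{1/4}/4$. Summing (12) against $2^{-J}$ proves (c).

If $J=t$, then (12) and (a) give $\Pi_v(E_n,J=t)\le Cb_n$. In the compact case, $\tau'\ge v\Delta(\vartheta_1')/2$ improves this to $Cb_n/(nv)$. This proves (d) for $v\ge1/n$.

Finally, let $v<1/n$. The event $\{J=t,K_n>t\}$ requires a nonempty set of observations drawn from the tail of (3). Given this set, the law of $J$ and the data does not depend on $v$. A given set of size $s\ge1$ has probability

$$v^s(1-v)^{n-s}\le4nv\cdot n^{-s}(1-1/n)^{n-s}.$$

So the probability in (d) is at most $4nv\,\Pi_{1/n}(E_n,J=t)\le Cb_n\,nv$. ■

**Proof of Theorem 2.** Under $P_\xi^n$, the mean of $1_{E_n}e_nf_\Pi/f_\xi^n$ is at most $\Pi(E_n,K_n\ne t)$. Apply Markov's inequality, Lemma 9, and Lemma 8 with $\mathcal H_n=\mathcal N_n(\eta)\cap\{V\le1/n\}$. Since $\eta$ is arbitrary,

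$$e_n=O_P\left(\frac{n^{-1/8}+\mathbb E[\psi(nV)1\{V\le n^{-1/4}\}]}{\Pi(V\le1/n)}\right). \tag{13}$$

The lemmas are uniform in $v$, so (13) remains valid if the law of $V$ depends on $n$.

Let $N_k=2^k$ in the compact case and $N_k=2^{2^k}$ in the Gaussian case. Put $V=1/N_L$, where $L\ge1$ satisfies

$$\Pi(L=k\mid L\ge k)=\min\{1/100,\ \varepsilon_{N_k^4}\}.$$

By monotonicity and Cauchy condensation, the divergence hypothesis implies that these probabilities have infinite sum. So $L$ is almost surely finite, and it is unbounded. The prior is therefore infinite and satisfies Assumption 4.

Let $k_n$ be the least $k$ with $N_k\ge n$. Then

$$\Pi(V\le1/n)=\Pi(L\ge k_n)\ge0.99^{k_n}\ge cn^{-1/50}.$$

Only levels with $N_k^4\ge n$ enter the expectation in (13). In the Gaussian case these are the levels $k\ge k_n-2$. For each such level, in both cases,

$$\frac{\Pi(L=k)}{\Pi(L\ge k_n)}\le\varepsilon_n\,0.99^{-|k-k_n|},\qquad\psi(n/N_k)\le4\cdot2^{-|k-k_n|}.$$

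Summing over $k$ gives $e_n=O_P(\varepsilon_n+n^{-1/8+1/50})$, which implies the claim. ■

**Proof of Theorem 4.** The arithmetic exceptional set used here is in the spirit of Cover (1973). Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. In (3), take $V=\exp(-2^L)$ with $\Pi(L=k)\propto k^{-2}$, and condition the prior on

$$\Omega=\{\langle2^LU_1\rangle\le L^{-2}\}.$$

This event has positive probability and concerns only the weights, so the result is a fixed infinite species sampling prior. It satisfies Assumption 4, because the dyadic grids become dense as $L$ grows. Conditioning multiplies probabilities by at most a constant, so we may use Lemma 9 to bound them.

Let $t\ge2$. By the Borel–Cantelli lemma, almost every $p$ satisfies

$$\langle2^kp_j\rangle\ge3k^{-2}\qquad\text{for all }j\le t\text{ and all large }k. \tag{14}$$

Fix such a $p$. We claim that $\Pi(E_n,K_n\ne t)\le Cb_nn^{-1/8}$. By Lemma 9(a)–(c), it suffices to consider the event

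$$\mathcal G_n\cap\{J=t,\ K_n>t,\ V\le n^{-1/4}\}.$$

On this event, $2^L\ge(\log n)/4$. Also, each $B_j$ contains exactly one of $\vartheta_1,\dots,\vartheta_t$, so $|U_1-p_j|\le n^{-1/3}+V$ for some $j$. On the other hand, $\Omega$ and (14) give $|U_1-p_j|\ge2L^{-2}2^{-L}$.

If $2^L\le n^{1/4}$, then both $n^{-1/3}$ and $V$ are smaller than $L^{-2}2^{-L}$, and the two bounds are incompatible. If $2^L>n^{1/4}$, the probability that any observation comes from the tail is at most $n\exp(-n^{1/4})$. This proves the claim.

For the denominator, let $k=\lceil\log_2n\rceil$ and $\mathcal H_n=\mathcal N_n(\eta)\cap\{L=k\}$. The interval allowed for $U_1$ has length $2\eta/\sqrt n$, which is much larger than $2^{-k}$. So $\Omega$ retains a fraction at least $ck^{-2}$ of it, and $\Pi(\mathcal H_n)\ge c_\eta b_nk^{-4}$. Lemma 8 and Markov's inequality, applied as in the derivation of (13), give $e_n=O_P(n^{-1/8}(\log n)^4)$. ■
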